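# The Label Price of a Kernel Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stream-based active multiple kernel learning (AMKL) serves a dictionary of $P$ kernels with one set of labels. We ask how many more labels this takes than serving the hardest kernel in the dictionary. The learner must come within a factor $1+\varepsilon$ of the best squared loss on an arbitrary stream, up to an additive term, and labels are counted in units of the largest single-kernel information gain. For Gaussian kernels with geometrically spaced bandwidths, we prove that the optimal price is $\Theta(\log(2P)/\varepsilon)$, with absolute constants in every dimension. If each kernel is replaced by independent random features, as in existing AMKL, the price is $\Theta(P/\varepsilon)$. The upper bound rests on two dimension-free facts. A mixture of Gaussian kernels never has more information gain than its narrowest component. Moreover, one explicit mixture bounds the uncertainty of all combinations of wider kernels at every point.

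## I. Introduction

Online multiple kernel learning avoids committing to one kernel by running a whole dictionary [2]. Hong and Chae [1] introduced its active version, in which a label is seen only on request. Their method combines $17$ Gaussian kernels with geometrically spaced bandwidths. Each is approximated by its own random features (RF) [3], and labels are skipped when the kernels agree. A label that one kernel needs may be useless to the others, so $P$ kernels might need $P$ times as many labels as one. We ask whether they do.

For one model, active least squares is well understood. In a pool, $O(d/\varepsilon)$ labels give a $(1+\varepsilon)$-approximation in dimension $d$ [4], and the effective dimension replaces $d$ for a kernel [5]. On a stream, additional logarithmic factors suffice to maintain an approximate solution [6]. Label-efficient prediction [11], [12] handles many experts, but the experts do not themselves need labels.

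Less is known when several models must be trained. Huang et al. [7] sample each point according to its largest leverage score over the models. The total can be $P$ times that of one model, although they observe slow growth in experiments. The closest work is that of Meyer and Musco [8], who treat $P$ stationary kernels on an interval, with the uniform measure and freely chosen query points. If $s$ is the largest statistical dimension, $O(s\log(sP/\delta))$ labels give approximation factor $9+8/\delta$ with probability $1-\delta$. Their kernels are more general than ours, but their sampling distribution is specific to the interval. In $\mathbb R^d$, the usual device is to embed a wide kernel's function space in a narrow one's. This inflates squared norms by the bandwidth ratio to the power $d$ [9], [10]. The datasets of [1] have $d$ up to $96$.

**Our contributions:** We determine the order of the label price on arbitrary streams in any dimension.

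- Every mixture of Gaussian kernels has information gain at most that of its narrowest component, on every point set (Theorem 1).
- We give a selection criterion that uses a single *envelope kernel* and never looks at the labels. It serves all convex combinations of functions from a Gaussian dictionary (Theorem 2).
- For geometrically spaced bandwidths, the price is $\Theta(\log(2P)/\varepsilon)$ (Theorems 3 and 4).
- For independent RF approximations of the same kernels, it is $\Theta(P/\varepsilon)$, however many features are used (Theorem 5).

Section II collects background and Section III describes the algorithms. Section IV states and proves the theorems, with the lemmas proved in the appendices. Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite (PSD) order. Logarithms are natural unless a base is shown, and $\Lambda=\mathrm e\,(1+2\log P)$.

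## II. Preliminaries

A PSD kernel $\kappa$ is *normalized* if $\kappa(x,x)=1$ for all $x$. For $b\ge0$ and a probability measure $\mu$ on $[0,\infty)$, let
$$g_b(x,x')=\exp(-b\|x-x'\|^2),\qquad g_\mu=\int g_b\,\mu(db).$$
A *Gaussian dictionary* consists of $\kappa_i=g_{b_i}$ with $b_1\ge\dots\ge b_P>0$, so $\kappa_1$ is the narrowest kernel. It is *separated* if $b_i\ge2b_{i+1}$ for all $i<P$. The dictionary of [1] is separated, with ratio $\sqrt{10}$.

The corresponding *RF dictionary* draws independent frequencies $\omega_{il}\sim\mathcal N(0,2b_iI)$ for $i\in[P]$ and $l\in[D]$. Its normalized kernels are $\operatorname{Re}\langle z_i(x),z_i(x')\rangle$, where
$$z_i(x)=D^{-1/2}\big(\exp(\mathrm i\,\omega_{il}^{\mathsf T}x)\big)_{l\in[D]}\in\mathbb C^D\cong\mathbb R^{2D}.$$

Let $K$ be the Gram matrix of $\kappa$ on the inputs $x_1,\dots,x_T$. The *information gain* is $\gamma_\lambda(\kappa)=\log\det(I+K/\lambda)$. It is nonincreasing in $\lambda$, and for $c\ge1$,
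$$\gamma_\lambda(c\kappa)=\gamma_{\lambda/c}(\kappa)\le c\,\gamma_\lambda(\kappa),\qquad \gamma_\lambda(\kappa+\kappa')\le\gamma_\lambda(\kappa)+\gamma_\lambda(\kappa').\tag{1}$$
For a normalized kernel we have $\operatorname{tr}K=T$, so
$$\log(1+T/\lambda)\le\gamma_\lambda(\kappa)\le T/\lambda.\tag{2}$$

Given weights $w_\tau\ge0$, let $S_t=\{\tau<t:w_\tau>0\}$. The *posterior variance* at time $t$ is
$$v_t(\kappa)=\min_{\alpha:\ \alpha_t=1}\Big\{\alpha^{\mathsf T}K\alpha+\sum_{\tau\in S_t}\frac{\alpha_\tau^2}{w_\tau}\Big\},\tag{3}$$
where $\alpha$ is supported on $S_t\cup\{t\}$. It is at most $\kappa(x_t,x_t)$, and it vanishes only if $\kappa(x_t,x_t)=0$. With $W=\operatorname{diag}(w_1,\dots,w_T)$, the Schur complement formula gives
$$\det(I+W^{1/2}KW^{1/2})=\prod_{t=1}^T\big(1+w_tv_t(\kappa)\big).\tag{4}$$

## III. Methods

A stream $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, $t\in[T]$, is fixed in advance and is otherwise arbitrary. At time $t$, a randomized learner sees $x_t$, predicts $\hat y_t$, and chooses $a_t\in\{0,1\}$. It sees $y_t$ only if $a_t=1$. Put
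$$N=\sum_ta_t,\qquad \hat L=\sum_t(\hat y_t-y_t)^2,\qquad L(f)=\sum_t(f(x_t)-y_t)^2.$$

Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $\kappa_i$, and let $\mathcal F$ be the union of the unit balls of these spaces. A learner is *$(\varepsilon,\lambda)$-competitive* if, on every stream,
$$\mathbb E\hat L\le(1+\varepsilon)\inf_{f\in\mathcal F}L(f)+\lambda.\tag{5}$$
The *label price* of the dictionary is
$$\rho(\varepsilon,\lambda)=\inf_{\text{competitive learners}}\ \sup_{\text{streams}}\ \frac{\mathbb EN}{\Gamma},\qquad \Gamma=\max_{i\in[P]}\gamma_\lambda(\kappa_i).$$
The supremum is over streams of all lengths. Learners may know $T$, although ours do not use it.

**Remark 1.** We do not use the regret analysis of [1], because its deterministic criterion fails on arbitrary streams. Suppose that it allows $M_0$ consecutive skips. Let all inputs coincide, and let $y_t=0$ on requested rounds and $y_t=1$ otherwise. All local functions stay zero and always agree. The requests are therefore periodic, so this stream can be fixed in advance. The regret is $T(M_0/(M_0+1))^2-O(1)$. $\Diamond$

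### A. The Proposed AMKL-E

One might request labels according to the largest single-kernel posterior variance. This does not control combinations of kernels.

**Example 1.** Let the labeled inputs be $n$ orthonormal vectors with unit weights, and let $x_t=0$. Taking $\alpha_\tau=-\mathrm e^b/n$ in (3) gives $v_t(g_b)\le2\mathrm e^{2b}/n$. Thus every kernel is confident when $n$ is large. Yet for $b'<b$, the function $g_b(0,\cdot)-\mathrm e^{b'-b}g_{b'}(0,\cdot)$ vanishes on all labeled inputs and equals $1-\mathrm e^{b'-b}$ at $x_t$. $\Diamond$

We therefore use a separate *selection kernel* $\kappa^*$. For $\theta=(\theta_i)$ with $\theta_i\in\mathcal H_i$, write
$$f_\theta=\sum_i\theta_i,\qquad\|\theta\|_p=\Big(\sum_i\|\theta_i\|_{\mathcal H_i}^p\Big)^{1/p},\qquad\Theta=\{\theta:\|\theta\|_1\le1\}.$$
For the full dictionary, $\{f_\theta:\theta\in\Theta\}$ is the convex hull of $\mathcal F$.

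> **Algorithm 1.** *Input:* at most $P$ kernels, a selection kernel $\kappa^*$, and parameters $p\in(1,2]$ and $\lambda_0,\varepsilon_0>0$. For $t=1,2,\dots$:
>
> *i) Prediction step.* Predict $\hat y_t=f_{\theta^t}(x_t)$, where $\theta^t$ minimizes over $\Theta$ the function
> $$J_{t-1}(\theta)=\lambda_0\|\theta\|_p^2+\sum_{\tau\in S_t}w_\tau(f_\theta(x_\tau)-y_\tau)^2.$$
>
> *ii) Active labeling step.* Request $y_t$ with probability $q_t=v_t(\kappa^*)/\varepsilon_0$. Set $w_t=1/q_t$ if it is requested, and $w_t=0$ otherwise.

By the representer theorem, step i) is a finite convex program, and it changes only when a label arrives. We use two modes.

- **Sum mode**, for arbitrary kernels: $p=2$ and $\kappa^*=\lambda_0^{-1}\sum_i\kappa_i$.
- **Envelope mode** with parameters $b,\delta>0$, for Gaussian kernels with all $b_i\le b$:
$$p=1+\frac1{1+2\log P},\qquad\kappa^*=\frac{\Lambda}{\lambda_0\delta b}\int_0^{(1+\delta)b}g_u\,du.\tag{6}$$

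The integral equals $(1-g_{(1+\delta)b}(x,x'))/\|x-x'\|^2$, so it is as cheap to evaluate as one Gaussian kernel. **AMKL-E** is Algorithm 1 in envelope mode with $b=b_1$, $\lambda_0=\lambda/2$ and $\varepsilon_0=\varepsilon$.

The template combines known ideas. Step ii) is online ridge leverage sampling [13], [14], and the exponent $p$ is the standard choice for group-sparse online learning [16]. The new element is the kernel in (6).

### B. The Proposed AMKL-ES

The envelope of AMKL-E contains kernels slightly narrower than $\kappa_1$. To compare with $\kappa_1$ itself, we treat the narrowest kernels separately and stack the two predictions.

> **Algorithm 2 (AMKL-ES).** Run three copies of Algorithm 1 with $\lambda_0=\lambda/4$ and $\varepsilon_0=\sqrt{1+\varepsilon}-1$. They use independent coins, and each uses only the labels that it requests.
>
> *i) Local step.* The first copy runs in sum mode on the kernels with $b_i>b_1/2$ and predicts $\hat y_t'$. The second runs on the remaining kernels in envelope mode, with $b=b_1/2$ and $\delta=1$, and predicts $\hat y_t''$. If no kernels remain, $\hat y_t''=0$.
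>
> *ii) Global step.* The third copy runs in sum mode with the linear kernel on $\mathbb R$. Its input is $(\hat y_t'-\hat y_t'')/2$, and its label is $y_t-(\hat y_t'+\hat y_t'')/2$. Output its prediction plus $(\hat y_t'+\hat y_t'')/2$.

## IV. Regret and Label Analysis

Throughout, $d\ge1$, $\lambda>0$ and $0<\varepsilon\le1$. We first state the main results.

**Theorem 1.** *For every probability measure $\mu$ on $[0,b]$ and all inputs $x_1,\dots,x_T$,*
$$\gamma_\lambda(g_\mu)\le\gamma_\lambda(g_b).$$

**Remark 2.** For a point mass, this follows from Oppenheim's inequality [17, Ch. 7]. That case does not imply the theorem, because $\log\det$ is concave and can be larger at a mixture than at every component. Subadditivity (1) loses a factor $P$. The proof also covers mixtures of anisotropic Gaussian kernels whose precision matrices lie below a common one in the PSD order. $\Diamond$

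**Theorem 2.** *Take any Gaussian dictionary and any $\delta>0$. Let $M=2\Lambda(1+1/\delta)$ and suppose $\varepsilon\lambda\ge M$. Then AMKL-E satisfies (5), even with $\mathcal F$ replaced by its convex hull, and*
$$\mathbb EN\le\frac{\gamma_{\lambda/M}(g_{(1+\delta)b_1})}{\log(1+\varepsilon)}.$$

**Theorem 3.** *Take any Gaussian dictionary, and let $r=|\{i:b_i>b_1/2\}|$. Let $M=4\max\{r,2\Lambda\}$ and suppose $\varepsilon\lambda\ge3M$. Then AMKL-ES is $(\varepsilon,\lambda)$-competitive, and*
$$\mathbb EN\le\frac9\varepsilon\,\gamma_{\lambda/M}(\kappa_1)\le\frac{9M}{\varepsilon}\,\Gamma.$$

**Theorem 4.** *Let $\varepsilon\le1/16$.*

*(a) Every Gaussian dictionary has $\rho(\varepsilon,\lambda)\ge1/(39\varepsilon)$.*

*(b) Let the dictionary be separated. For an integer $k\ge1$, put $H=\lfloor\log\lceil P/6\rceil/\log(2k)\rfloor$ and suppose $1\le H\le\lambda$. For every $(\varepsilon,\lambda)$-competitive learner, there is a stream with*
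$$\Gamma\le T/\lambda\le34k\qquad\text{and}\qquad\mathbb EN\ge\frac{kH}{128\,\varepsilon}.$$
*With labels restricted to $\{0,1\}$, the same holds with $\mathbb EN\ge kH/8$.*

A separated dictionary has $r=1$. Theorem 3 and Theorem 4 with $k=1$ therefore answer our question.

**Corollary 1.** *If the dictionary is separated, $\varepsilon\le1/16$ and $\varepsilon\lambda\ge24\Lambda$, then*
$$\rho(\varepsilon,\lambda)=\Theta\Big(\frac{\log(2P)}{\varepsilon}\Big),$$
*with absolute constants.*

**Remark 3.** Taking $k=\lceil\log P\rceil$ in Theorem 4(b) rules out an additive bound $O((\Gamma+\log P)/\varepsilon)$. The condition on $\varepsilon\lambda$ also has the right order. Since $N\le T$, the case $k=1$ shows that no competitive learner exists when $H\le\lambda<H/(4352\,\varepsilon)$.

The logarithm can instead be moved to the additive loss. With $\lambda=3M/\varepsilon$, Theorem 3 uses at most $9\gamma_{3/\varepsilon}(\kappa_1)/\varepsilon$ labels, which does not depend on $P$. For a fixed $\kappa_1$ on a fixed cube, this is $O(\varepsilon^{-1}\log^{d+1}T)$; see [18] for the sharp growth of $\gamma$. $\Diamond$

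**Theorem 5.** *Every dictionary of $P$ normalized kernels has $\rho(\varepsilon,\lambda)\le3P/\varepsilon$ when $\varepsilon\lambda\ge2P$. For all bandwidths and every $D\ge1$, the RF dictionary almost surely has*
$$\rho(\varepsilon,\lambda)\ge\frac{P}{78\,\varepsilon}\qquad\text{for all }\varepsilon\le1/8,\ \lambda>0.$$

In Theorem 5, both $\mathcal F$ and $\Gamma$ refer to the RF kernels. The hard stream depends on the drawn features, and its inputs are not confined to a fixed bounded set.

### A. Proof of Theorem 1

The key is to narrow a kernel in two equal steps.

**Lemma 1.** *If $A\succ0$, and $C\succeq0$ has unit diagonal, both real of size $T\times T$, then*
$$\operatorname{tr}\big[(A\circ C\circ C)^{-1}A\big]\le T.$$

*Proof:* See Appendix A. $\blacksquare$

Let $A_u$ be $\lambda I$ plus the Gram matrix of $g_u$. For $u\le b$, let $C$ be the Gram matrix of $g_{(b-u)/2}$. Then $A_u\circ C\circ C=A_b$, so $\operatorname{tr}(A_b^{-1}A_u)\le T$.

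This inequality is linear in $A_u$, so it also holds for $A_\mu=\int A_u\,\mu(du)$. The eigenvalues of $A_b^{-1}A_\mu$ are thus positive with mean at most one. Their product is then at most one. Hence $\det A_\mu\le\det A_b$, which proves Theorem 1.

### B. Proofs of Theorem 2 and Theorem 3

The next lemma shows that the selection kernel controls all combinations at once.

**Lemma 2.** *In either mode, for all weights, all $t$ and all $\theta$, not necessarily in $\Theta$,*
$$f_\theta(x_t)^2\le v_t(\kappa^*)\,Q_t(\theta),\qquad Q_t(\theta):=(p-1)\lambda_0\|\theta\|_p^2+\sum_{\tau\in S_t}w_\tau f_\theta(x_\tau)^2.$$

*Proof:* See Appendix B. $\blacksquare$

**Lemma 3.** *Suppose $\kappa^*(x_t,x_t)\le\varepsilon_0$ for all $t$. In either mode, and for every $\theta\in\Theta$, Algorithm 1 satisfies*
$$\mathbb E\hat L\le(1+\varepsilon_0)\big(L(f_\theta)+\lambda_0\big),\qquad\mathbb EN\le\frac{\gamma_1(\kappa^*)}{\log(1+\varepsilon_0)}.$$

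*Proof:* See Appendix C. $\blacksquare$

For AMKL-E we have $\kappa^*=(M/\lambda)g_\mu$, where $\mu$ is uniform on $[0,(1+\delta)b_1]$. Its diagonal is $M/\lambda\le\varepsilon$, and $(1+\varepsilon)\lambda_0\le\lambda$. Lemma 3 and Theorem 1 now give Theorem 2.

For AMKL-ES, the local selection kernels are $(4r/\lambda)g_{\mu'}$ and $(8\Lambda/\lambda)g_{\mu''}$, for probability measures $\mu',\mu''$ on $[0,b_1]$. The local predictions lie in $[-1,1]$, because $|f_\theta(x)|\le\|\theta\|_1$. The global selection kernel therefore has rank at most one and diagonal at most $4/\lambda$. All three diagonals are at most $M/\lambda\le\varepsilon/3\le\varepsilon_0$.

Condition on the coins of the local copies. The global copy then faces a fixed stream, on which the slopes $+1$ and $-1$ reproduce the two local predictors. Apply Lemma 3 to the global copy, and then to the local copy that contains a given $f\in\mathcal F$. This gives
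$$\mathbb E\hat L\le(1+\varepsilon_0)\big[(1+\varepsilon_0)(L(f)+\lambda_0)+\lambda_0\big]\le(1+\varepsilon)L(f)+\lambda.$$

By Theorem 1, each local copy has $\gamma_1(\kappa^*)\le\gamma_{\lambda/M}(\kappa_1)$. By (2), the global copy has $\gamma_1(\kappa^*)\le\log(1+4T/\lambda)\le\gamma_{\lambda/M}(\kappa_1)$. Hence
$$\mathbb EN\le\frac{3\gamma_{\lambda/M}(\kappa_1)}{\frac12\log(1+\varepsilon)}\le\frac9\varepsilon\,\gamma_{\lambda/M}(\kappa_1),$$
where we used $\log(1+\varepsilon)\ge\varepsilon\log2$. With (1), this proves Theorem 3.

### C. Proofs of Theorem 4 and Theorem 5

Both lower bounds hide a signal in rare nonzero labels.

**Lemma 4.** *Fix a learner, a horizon, and an initial part of a stream, followed by a block of $m$ copies of one input. In the null case, the labels in the block are $0$. In the alternative, they are independent, equal to $s/\nu$ with probability $\nu$ and to $0$ otherwise.*

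*Let $Y$ be the expected number of requests in the block in the null case. Let $U_0=\mathbb E\sum\hat y_t^2$ in the null case and $U_1=\mathbb E\sum(\hat y_t-s)^2$ in the alternative, with both sums over the block. Then, for every $c>0$,*
$$cU_0+U_1\ge\frac c{1+c}\,ms^2(1-\nu Y).$$

*Proof:* See Appendix D. $\blacksquare$

Say that a dictionary has *$R$ private points* if, for every $\eta>0$, there are points $u_0,\dots,u_R$ and functions $f_1,\dots,f_R\in\mathcal F$ with $|f_j(u_l)-\mathbf 1\{j=l\}|\le\eta$ for all $j,l$.

**Lemma 5.** *Suppose that there are $R$ private points and $\varepsilon\le1/8$. For every $(\varepsilon,\lambda)$-competitive learner and every power of two $m$, there is a stream of length $Rm$, with $R$ distinct inputs, on which*
$$\mathbb EN\ge\frac{R\,(\log_2m-c_0)}{56\,\varepsilon}.$$
*Here $c_0$ depends only on $\varepsilon$ and $\lambda$.*

*Proof:* See Appendix D. $\blacksquare$

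**Proof of Theorem 4(a).** Take $R=1$, $u_1=0$, $f_1=\kappa_1(0,\cdot)$, and $u_0$ far away. The stream of Lemma 5 has $\Gamma=\log(1+m/\lambda)$. Let $m\to\infty$, and note that $56\log2<39$.

**Proof of Theorem 4(b).** Separated Gaussian kernels act as thresholds on $\|x\|$. We use the classical search tree for thresholds [19], and make every step of the search cost many labels.

*Thresholds.* For $0\le j<(2k)^H$, put $\beta_j=b_{1+6j}$ and $f_j=g_{\beta_j}(0,\cdot)\in\mathcal F$. Consecutive ratios $\beta_j/\beta_{j+1}$ are at least $64$. For $1\le n<(2k)^H$, choose $u_n$ with $\|u_n\|^2=(\beta_{n-1}\beta_n)^{-1/2}$. The bounds $1-\mathrm e^{-z}\le z$ and $\mathrm e^{-z}\le1/z$ give
$$1-f_j(u_n)\le\tfrac18\,64^{-(j-n)}\quad(j\ge n),\qquad f_j(u_n)\le\tfrac18\,64^{-(n-1-j)}\quad(j<n).$$
Therefore
$$\sum_n\big(f_j(u_n)-\mathbf 1\{j\ge n\}\big)^2<\frac1{31}.\tag{7}$$

*The stream.* Fix $\nu\in[16\varepsilon,1]$. Put $m=\lceil16\lambda/H\rceil$ and $T=2kHm\le34k\lambda$. Draw $j$ uniformly, with base-$2k$ digits $j_1,\dots,j_H$, most significant first. The variables $B_h=2k-j_h$ are independent and uniform on $[2k]$.

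Phase $h\in[H]$ consists of blocks $l=1,\dots,\min\{B_h,2k-1\}$. Block $l$ presents $m$ copies of $u_n$, where
$$n=\sum_{h'<h}j_{h'}(2k)^{H-h'}+(2k-l)(2k)^{H-h}.$$
No index $n$ is used twice, and among the presented blocks $j\ge n$ holds exactly when $l=B_h$.

If $l<B_h$, the labels in the block are $0$. If $l=B_h$, they are independent, equal to $1/\nu$ with probability $\nu$ and to $0$ otherwise. After phase $H$, pad the stream to length $T$ with a distant input and label $0$.

*The excess loss is small.* Let $\bar y_t=\mathbb E[y_t\mid j]\in\{0,1\}$, and put
$$X=\mathbb E\sum_t(\hat y_t-\bar y_t)^2,\qquad Z=\mathbb E\sum_t(y_t-\bar y_t)^2\le Hm/\nu.$$
Each prediction precedes its label, so $\mathbb E\hat L=X+Z$. By (7), $\mathbb EL(f_j)\le Z+m/20$ if the padding input is distant enough. Averaging (5) over the random stream gives
$$X\le\varepsilon Z+(1+\varepsilon)\frac m{20}+\lambda\le\frac{3Hm}{16}.\tag{8}$$

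*Small excess loss needs labels.* Fix $h$ and condition on the digits and labels of the earlier phases. Let $X_h$ and $N_h$ be the conditional contributions of phase $h$ to $X$ and $\mathbb EN$.

For $l\le k$, the events $B_h>l$ and $B_h=l$ are the null case and the alternative of Lemma 4 for block $l$, with $s=1$. The first has probability at least $1/2$, and the second has probability $1/(2k)$. Let $Y_l$ be the expected number of requests in block $l$ in the null case. Lemma 4 with $c=1$ gives
$$X_h\ge\frac1{2k}\sum_{l\le k}\frac m2(1-\nu Y_l),\qquad\text{while}\qquad N_h\ge\frac12\sum_{l\le k}Y_l.$$
Thus $X_h\ge m/4-m\nu N_h/(2k)$. Taking expectations and summing over $h$,
$$X\ge\frac{Hm}4-\frac{m\nu}{2k}\,\mathbb EN.$$
With (8), this gives $\mathbb EN\ge kH/(8\nu)$, so the same bound holds on some realization of the stream. Take $\nu=16\varepsilon$ for the first claim and $\nu=1$ for the second. The bound on $\Gamma$ is (2).

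**Proof of Theorem 5.** Run Algorithm 1 in sum mode with $\lambda_0=\lambda/2$ and $\varepsilon_0=\varepsilon$. By Lemma 3 and (1), it is competitive and
$$\mathbb EN\le\frac{2P\Gamma}{\log(1+\varepsilon)}\le\frac{3P\Gamma}{\varepsilon}.$$

For the lower bound, note that the first coordinates of the $PD$ frequencies are almost surely linearly independent over $\mathbb Q$. Kronecker's theorem [21, Ch. XXIII] states that the real multiples of such a vector are dense modulo $2\pi$ in the $PD$-dimensional torus. A single input can therefore approximate any prescribed phases in all the $z_i$ simultaneously.

The $2D$ vectors
$$D^{-1/2}\big(\mathrm i^{\,s}\exp(2\pi\mathrm i\,nl/D)\big)_{l\in[D]},\qquad s\in\{0,1\},\quad0\le n<D,$$
are orthonormal in $\mathbb R^{2D}$. The vector with $s=n=0$ equals $z_i(0)$ for every $i$.

For each $i$ and each of the other $2D-1$ vectors $\phi$, choose an input $u$ with $z_i(u)$ close to $\phi$ and with $z_{i'}(u)$ close to $z_{i'}(0)$ for all $i'\ne i$. Pair it with the function $\operatorname{Re}\langle\phi,z_i(\cdot)\rangle\in\mathcal F$. Together with $u_0=0$, this gives $R=P(2D-1)$ private points.

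Each RF Gram matrix has rank at most $2D$, so $\Gamma\le2D\log(1+Rm/\lambda)$ on the stream of Lemma 5. Letting $m\to\infty$,
$$\rho(\varepsilon,\lambda)\ge\frac{P(2D-1)}{2D\cdot56\,\varepsilon\log2}\ge\frac P{78\,\varepsilon}.$$

## V. Concluding Remarks

Separated Gaussian kernels can share their labels at a price logarithmic in their number, in every dimension, and the logarithm is necessary. The reason is the identity $g_bg_{b'}=g_{b+b'}$. Independent random features lose this identity, and their worst-case price is linear. The proofs of Theorems 1–3 apply unchanged to any family $\exp(-b\psi)$ that is normalized and PSD for all $b\ge0$, including Laplacian kernels.

Our guarantees hold in expectation, for streams fixed in advance. For dictionaries crowded near $b_1$, we do not know whether the dependence on $r$ in Theorem 3 is needed. Theorem 2 avoids it by comparing with a slightly narrower kernel. The price of anisotropic dictionaries that contain their narrowest kernel also remains open.

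## Appendix A: Proof of Lemma 1

We use Schur's theorem that entrywise products of PSD matrices are PSD [17, Ch. 7]. If $B\succeq cI$ with $c>0$, it gives $B\circ C\succeq cI$. It also gives
$$\begin{pmatrix}B&I\\I&B^{-1}\end{pmatrix}\circ\begin{pmatrix}C&C\\C&C\end{pmatrix}=\begin{pmatrix}B\circ C&I\\I&B^{-1}\circ C\end{pmatrix}\succeq0.$$
Taking a Schur complement yields the classical inequality $(B\circ C)^{-1}\preceq B^{-1}\circ C$. With $B=A\circ C$,
$$\operatorname{tr}\big[(B\circ C)^{-1}A\big]\le\operatorname{tr}\big[(B^{-1}\circ C)A\big]=\operatorname{tr}\big[B^{-1}(C\circ A)\big]=T.$$

## Appendix B: Proof of Lemma 2

Let $K_i$ and $K^*$ be the Gram matrices of $\kappa_i$ and $\kappa^*$ on the inputs indexed by $S_t\cup\{t\}$. Let $\alpha$ attain (3) for $\kappa^*$. We construct a vector $\alpha'$ with $\alpha_t'=1$ and $|\alpha_\tau'|\le|\alpha_\tau|$ such that
$$\Big|\sum_{\tau\in S_t\cup\{t\}}\alpha_\tau'f_\theta(x_\tau)\Big|^2\le(\alpha^{\mathsf T}K^*\alpha)\,(p-1)\lambda_0\|\theta\|_p^2.\tag{9}$$
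By the reproducing property, the left side is at most
$$\Big(\sum_i\|\theta_i\|_{\mathcal H_i}\,(\alpha'^{\mathsf T}K_i\alpha')^{1/2}\Big)^2.\tag{10}$$
In sum mode, take $\alpha'=\alpha$. Then (9) follows from (10) by Cauchy–Schwarz.

In envelope mode, we taper $\alpha$ by the normalized kernel $\chi=(\delta b)^{-1}\int_0^{\delta b}g_u\,du$. Let $C$ be its Gram matrix, and let $c$ be the column with entries $c_\tau=\chi(x_\tau,x_t)\in[0,1]$. Put $\alpha'=\alpha\circ c$.

Since $C_{tt}=1$, a Schur complement gives $cc^{\mathsf T}\preceq C$. Also,
$$g_{b_i}\chi=\frac1{\delta b}\int_{b_i}^{b_i+\delta b}g_u\,du,\qquad[b_i,b_i+\delta b]\subseteq[0,(1+\delta)b],$$
so $K_i\circ C\preceq(\lambda_0/\Lambda)K^*$. The same vector $\alpha'$ therefore satisfies, for every $i$,
$$\alpha'^{\mathsf T}K_i\alpha'=\alpha^{\mathsf T}(K_i\circ cc^{\mathsf T})\alpha\le\alpha^{\mathsf T}(K_i\circ C)\alpha\le\frac{\lambda_0}\Lambda\,\alpha^{\mathsf T}K^*\alpha.$$
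Hölder's inequality gives
$$\|\theta\|_1^2\le P^{1/(1+\log P)}\|\theta\|_p^2\le\mathrm e\,\|\theta\|_p^2=\Lambda(p-1)\|\theta\|_p^2.$$
Inserting these two bounds in (10) proves (9).

Finally, in either mode, write
$$f_\theta(x_t)=\sum_{\tau\in S_t\cup\{t\}}\alpha_\tau'f_\theta(x_\tau)-\sum_{\tau\in S_t}\alpha_\tau'f_\theta(x_\tau).$$
By (9) and Cauchy–Schwarz,
$$f_\theta(x_t)^2\le\Big(\alpha^{\mathsf T}K^*\alpha+\sum_{\tau\in S_t}\frac{\alpha_\tau^2}{w_\tau}\Big)Q_t(\theta)=v_t(\kappa^*)\,Q_t(\theta).$$

## Appendix C: Proof of Lemma 3

The loss bound is a weighted, non-Euclidean form of the ridge regression identity in [15]. The label bound uses a determinant potential, as in [13].

Write $v_t=v_t(\kappa^*)$. If $\kappa^*(x_t,x_t)=0$, no label is requested, and every $f_\theta$ vanishes at $x_t$ by Lemma 2. Such rounds cost the learner and the comparator the same amount, so we delete them. On the remaining rounds, $0<q_t\le1$, the weight $w_t$ has conditional mean one given the past, and $w_tv_t=a_t\varepsilon_0$.

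Ball, Carlen and Lieb [20] proved that in $L^p$ with $1<p\le2$,
$$\|u+v\|^2+\|u-v\|^2\ge2\|u\|^2+2(p-1)\|v\|^2.$$
This applies to $\|\cdot\|_p$. Indeed, each $\mathcal H_i$ embeds isometrically in an $L^p$ space through Gaussian random variables, and an $\ell_p$-sum of $L^p$ spaces is an $L^p$ space.

Fix $\theta\in\Theta$ and put $\zeta=\theta-\theta^t$. By this inequality, the continuous function
$$\varphi(s)=J_{t-1}(\theta^t+s\zeta)-s^2Q_t(\zeta)$$
is midpoint convex, hence convex. Optimality of $\theta^t$ gives $\varphi(s)\ge\varphi(0)-s^2Q_t(\zeta)$ on $[0,1]$. Thus $\varphi'(0+)\ge0$, and so $\varphi(1)\ge\varphi(0)$.

Put $z=f_\zeta(x_t)$ and $\xi_t=y_t-\hat y_t$. Lemma 2 now gives
$$J_t(\theta)-\min_\Theta J_{t-1}\ge\frac{z^2}{v_t}+w_t(z-\xi_t)^2\ge\frac{w_t\xi_t^2}{1+w_tv_t}=\frac{w_t\xi_t^2}{1+\varepsilon_0}.$$
Minimize over $\theta$ and sum over $t$. Since $\min_\Theta J_0=0$ and $\|\theta\|_p\le1$ on $\Theta$, every $\theta\in\Theta$ satisfies
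$$\sum_tw_t\xi_t^2\le(1+\varepsilon_0)\Big(\lambda_0+\sum_tw_t(f_\theta(x_t)-y_t)^2\Big).$$
The residual $\xi_t$ is determined before $w_t$ is drawn, so taking expectations proves the loss bound.

Now let $K^*$ be the Gram matrix on all remaining rounds. By (4),
$$N\log(1+\varepsilon_0)=\log\det\big(I+(K^*)^{1/2}W(K^*)^{1/2}\big).$$
The right side is concave in $W$, and $\mathbb EW=I$. Jensen's inequality proves the label bound.

## Appendix D: Proofs of Lemma 4 and Lemma 5

We first prove Lemma 4. Run both cases with the same coins. The rounds requested in the null run are independent of the alternative labels. With probability at least $1-\nu Y$, all of these rounds in the block also have label $0$ in the alternative. On that event, the two runs make the same predictions throughout the block. It remains to use $cz^2+(z-s)^2\ge cs^2/(1+c)$.

We next prove Lemma 5. The stream presents $m$ copies of $u_1$, then $m$ copies of $u_2$, and so on up to $u_R$, with all labels $0$. Comparing with $f=0$ in (5) gives $\mathbb E\sum_t\hat y_t^2\le\lambda$.

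Put $\nu=8\varepsilon$. Fix $j\in[R]$ and a power of two $n$ with $72\lambda/\nu^2\le n\le m/2$. Consider the block formed by copies $n+1,\dots,2n$ of $u_j$. In the alternative stream, this block has independent Bernoulli$(\nu)$ labels, and all later rounds have input $u_0$ and label $0$. This is the setting of Lemma 4 with block length $n$ and $s=\nu$, and we have $U_0\le\lambda$.

On the alternative stream, $\mathbb E\hat L\ge n\nu(1-\nu)+U_1$. If $\eta$ is small enough in terms of $R$, $m$ and $\lambda$, then
$$\mathbb EL\big(\tfrac\nu2f_j\big)\le n\nu(1-\nu)+\frac{n\nu^2}2+\frac\lambda2.$$
Hence (5) gives
$$U_1\le\frac{n\nu^2}2+\varepsilon n\nu+2\lambda=\frac58\,n\nu^2+2\lambda.$$
Lemma 4 with $c=7$ yields
$$\frac78\,n\nu^2(1-\nu Y)\le\frac58\,n\nu^2+9\lambda\le\frac68\,n\nu^2.$$
Thus $Y\ge1/(7\nu)=1/(56\,\varepsilon)$. The blocks for different pairs $(j,n)$ are disjoint parts of the same null stream, and there are at least $R(\log_2m-c_0)$ of them. Summing over them completes the proof.
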